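# Minimax rates for Hölder functions from modulo samples with shaped Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase measurements and folding converters return a noisy signal only modulo a period. Fanuel and Tyagi showed that, under white Gaussian noise, a Hölder function with bounded derivatives can be recovered from modulo samples on a grid at the rate that is optimal without folding. Without folding, this rate improves continuously as the noise spectrum vanishes faster at frequency zero. We determine how much of that improvement survives. Let the noise be stationary Gaussian with spectral density comparable to $|\omega|^{2s}$, where $s>-1/2$ is not a half-integer, and let $k$ be the integer nearest to $s$. At every fixed noise level, the minimax uniform error rate is the unfolded rate of order $\min\{s,k\}$, including the logarithmic factor. Thus no estimator improves on the white noise rate for $0<s<1/2$, and the exponent jumps at every positive half-integer. For fractionally differenced noise of half-integer order, the exponent takes the upper value at small noise levels and the lower value at large ones. Intermediate levels remain open.

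## I. Introduction

In phase unwrapping and in modulo analog to digital conversion, a smooth signal has to be reconstructed from folded samples [1]–[4]. A classical way to make oversampled measurements more accurate is to shape the noise, that is, to move its power away from the low frequencies occupied by the signal. Folding is nonlinear and can move this power back. We ask whether any processing of the folded samples can undo the damage. The answer depends on the fractional part of the shaping order.

## II. Problem setup

We observe
$$y_i=(f(x_i)+\eta_i)\bmod 1,\qquad x_i=i/n,\quad i=1,\dots,n.\tag{1}$$
The function class is that of Fanuel and Tyagi [1].

**Definition 1.** Fix $l\in\mathbb N_0$, $\alpha\in(0,1]$ and $M,\kappa>0$, and put $\beta=l+\alpha$. The class $\mathcal H$ consists of the $f\in C^l([0,1])$ with $|f^{(l)}(x)-f^{(l)}(x')|\le M|x-x'|^\alpha$ for all $x,x'$, and $\|f^{(j)}\|_\infty\le\kappa$ for $0\le j\le l$.

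The noise $(\eta_i)_{i\in\mathbb Z}$ is centered, stationary and Gaussian. Its spectral density $S$ does not depend on $n$, and is normalized by
$$\operatorname{Var}\sum_i b_i\eta_i=\frac1{2\pi}\int_{-\pi}^{\pi}|\mathcal Fb|^2S\,d\omega,\qquad \mathcal Fb(\omega)=\sum_i b_ie^{\iota i\omega}.$$

**Definition 2.** Let $\vartheta(\omega)=|1-e^{\iota\omega}|$. The noise has *order* $s>-1/2$ if $\sigma_-^2\vartheta^{2s}\le S\le\sigma_+^2\vartheta^{2s}$ for some constants $\sigma_\pm>0$.

White noise has order $0$, and its $k$th difference has order $k$. Negative orders describe long memory.

The loss is $d(\hat f,f)=\min_{q\in\mathbb Z}\|\hat f+q-f\|_\infty$. Estimators may be randomized and may depend on the parameters of the class and of the noise. A sequence $r_n$ is:

- *achievable* if some estimator satisfies $\sup_{f\in\mathcal H}\mathbb P(d(\hat f,f)>Cr_n)\le1/n$ for some $C$ and all large $n$;
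- a *lower rate* if, for some $c>0$ and all large $n$, every estimator satisfies $\sup_{f\in\mathcal H}\mathbb P(d(\hat f,f)\ge cr_n)\ge1/2$;
- the *minimax rate* if it is both.

For $t>-1/2$ put
$$\psi_n(t)=\Big(\frac{\log n}{n^{2t+1}}\Big)^{\frac{\beta}{2\beta+2t+1}},\qquad m_n(t)=\Big\lceil (n^{2\beta}\log n)^{\frac1{2\beta+2t+1}}\Big\rceil .$$
The window length $m=m_n(t)$ satisfies
$$(m/n)^\beta\asymp m^{-t-1/2}\sqrt{\log n}\asymp\psi_n(t).\tag{2}$$

For white noise, the method of [1], which extends [2], achieves $\psi_n(0)$ in three stages.

1. **Denoising.** Smooth the values $\exp(2\pi\iota y_i)$ by local polynomials and take the argument.
2. **Unwrapping.** Lift the denoised values to $\mathbb R$ one after another.
3. **Interpolation.** Pass from the grid to $[0,1]$.

Without the modulo operation, noise of order $s$ has minimax rate $\psi_n(s)$ (see Remark 1). The polynomial exponent is classical for $|s|<1/2$ [5]–[7].

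*Our goal.* We show how far the rate of [1] can be improved when the noise is shaped. The table summarizes Theorems 2 and 3. Here $k\in\mathbb N_0$, and in the last two rows $S=\sigma^2\vartheta^{2s}$.

| Order | Noise level | Minimax rate in model (1) |
|---|---|---|
| $k-\frac12<s\le k$ | any | $\psi_n(s)$ |
| $k<s<k+\frac12$ | any | $\psi_n(k)$ |
| $s=k+\frac12$ | $\sigma^2\le 1/(4\pi)$ | $\psi_n(s)$, up to a factor $n^\varepsilon$ for every $\varepsilon>0$ |
| $s=k+\frac12$ | $\sigma\ge\sigma_0$, an absolute constant | $\psi_n(k)$ |

For Lipschitz functions, the exponent stays at $1/3$ for $0\le s<1/2$ and then jumps to $1/2$. It rises to $3/5$ at $s=1$, stays there until $s=3/2$, and then jumps to $2/3$. So the conclusion of [1], that folding does not affect the rate, holds and fails on alternating intervals of $s$.

*Related work.* The closest results on folded correlated Gaussian fields come from statistical mechanics. Garban and Sepúlveda [8] proved a transition in the noise level for reconstructing the planar Gaussian free field from its values modulo a period. For $S=\sigma^2\vartheta$, the Fourier coefficients of the density of our folded noise are the weights of the inverse square discrete Gaussian chain, which also has a phase transition [9], [10]. These papers do not study regression rates. The idea of using a hierarchy of waves that are constant on previously formed neutral groups is due to Fröhlich and Spencer [11]. We implement it by coin tosses, with a preparatory step that makes it work at every noise level for orders below $1/2$.

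*Notations.* We write $[m]=\{1,\dots,m\}$, $\mathrm e(x)=\exp(2\pi\iota x)$, and $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. The symbol $\equiv$ means equality modulo 1. For a sequence $u$,
$$(\nabla u)_i=u_i-u_{i-1},\qquad(\nabla^{-1}u)_i=u_1+\dots+u_i,\qquad(\delta_hu)_i=u_{i+h}-u_i .$$
The real polynomials of degree at most $D$ form $\mathcal P_D$. A polynomial is *integer-valued* if it maps $\mathbb Z$ into $\mathbb Z$. Constants, including those in $\lesssim$ and $\asymp$, never depend on $n$ or on $f\in\mathcal H$.

## III. Lower bounds via a decomposition of the folded noise

### A. Preliminaries

We use three elementary Fourier bounds. First, if $\varphi\in C_c^\infty((0,1))$ and $u_i=\varphi(i/m)$, summation by parts gives, for every $r\in\mathbb N$,
$$|\mathcal Fu(\omega)|\le C_r\,m(1+m|\omega|)^{-r},\qquad|\omega|\le\pi.\tag{3}$$
Second, for finitely supported $b$ and $g$, Cauchy–Schwarz gives
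$$\langle b,g\rangle^2\le\operatorname{Var}\langle b,\eta\rangle\cdot\frac1{2\pi}\int|\mathcal Fg|^2/S.\tag{4}$$
Third, for $0<a\le1/2$ and finitely supported $u$,
$$\int\vartheta^{2-2a}|\mathcal Fu|^2\le C\sum_{h\ge1}h^{2a-3}\|\delta_hu\|_2^2.\tag{5}$$
This follows from Parseval's identity, since $\sum_{h\le\pi/|\omega|}h^{2a-3}\vartheta(h\omega)^2\ge(4/\pi^2)|\omega|^{2-2a}$.

### B. Analysis

The main tool says that, after folding, noise of order below $1/2$ hides every shift as well as white noise does.

**Theorem 1.** *There is an absolute constant $\sigma_0$ with the following property. Let $\xi$ be centered stationary Gaussian with spectral density $\sigma^2\vartheta^{2a}$, where either $0<a<1/2$ and $\sigma>0$, or $a=1/2$ and $\sigma\ge\sigma_0$. Let $P_g$ be the law of $((g_i+\xi_i)\bmod1)_{i\in[N]}$. Then*
$$\mathrm{KL}(P_g\|P_0)\le C(a,\sigma)\|g\|_2^2\qquad\text{for all }N\text{ and all }g\in\mathbb R^N.$$

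Without folding, a smooth bump $g$ of width $m$ has divergence of order $m^{2a}\|g\|_2^2$.

The proof is in Appendix A. It partitions the sites into small random clusters. Modulo 1, the cumulative noise then contains an independent uniform shift on each cluster, so only differences within clusters carry information.

**Proposition 1.** *Let the noise have order $s$.*

1. *$\psi_n(s)$ is a lower rate, with or without folding.*
2. *If $s=k+a$ with $k\in\mathbb N_0$, and $(a,\sigma_-)$ satisfies the hypothesis of Theorem 1, then $\psi_n(k)$ is a lower rate in model (1).*

*Proof.* Put $(t,K)=(s,\lceil s\rceil)$ in case 1 and $(t,K)=(k,k)$ in case 2. Let $m=m_n(t)$ and $\delta=c(m/n)^\beta$, with $c$ small. Fix a nonzero $\varphi\in C_c^\infty((0,1))$. For $0\le\nu<J:=\lfloor n/(2m)\rfloor$ define
$$G_\nu(u)=\delta m^K\varphi(u/m-2\nu),\qquad f_\nu(x)=(\nabla^KG_\nu)(nx),$$
where $\nabla$ is the unit-step difference on $\mathbb R$.

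The value $\nabla^KG_\nu(u)$ is an average of $G_\nu^{(K)}$ over $[u-K,u]$. Hence $\|f_\nu^{(j)}\|_\infty\lesssim\delta(n/m)^j$ for $j\le l+1$, and $f_\nu\in\mathcal H$ when $c$ is small. For large $n$, the $f_\nu$ have disjoint supports and $\|f_\nu\|_\infty\asymp\delta\to0$. So their mutual $d$-distances are at least $2c'\delta$ for some $c'>0$.

Let $\mathbb P_\nu$ be the law of the data under $f_\nu$, and $\mathbb P_*$ the law under $f=0$. In case 1, folding cannot increase divergence, so (4) and (3) give
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_*)\lesssim\int\vartheta^{2K-2s}|\mathcal FG_\nu|^2\lesssim\delta^2m^{2s+1}.$$

In case 2, write $\eta=\nabla^k\xi+\eta'$ in law, where $\xi$ has spectral density $\sigma_-^2\vartheta^{2a}$ and $\eta'$ is independent of $\xi$. Since $\nabla^k$ has integer coefficients, the data are a function of $\eta'$ and of $(G_\nu+\xi)\bmod1$ on $\{1-k,\dots,n\}$. Theorem 1 gives
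$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_*)\lesssim\sum_iG_\nu(i)^2\lesssim\delta^2m^{2k+1}.$$

By (2), both bounds are $O(c^2\log n)$. They are therefore at most $\frac14\log J$ for small $c$. The events $E_\nu=\{d(\hat f,f_\nu)<c'\delta\}$ are disjoint, so $\mathbb P_*(E_\nu)\le1/J$ for some $\nu$. For this $\nu$, data processing gives
$$\mathbb P_\nu(E_\nu)\log J-\log2\le\tfrac14\log J.$$
Thus $\mathbb P_\nu(E_\nu)\le1/2$ for large $n$. ∎

**Remark 1.** Without folding, $\psi_n(s)$ is also achievable. On each window of $m=m_n(s)$ samples, fit a polynomial of degree $l$ by least squares with weights $\varphi(i/m)\ge0$. Each fitted value is linear in the data, with coefficients $m^{-1}(\varphi p)(i/m)$ for a polynomial $p\in\mathcal P_l$ with bounded coefficients. Its bias is $O((m/n)^\beta)$, and by (3) its variance is $O(m^{-2s-1})$. A Gaussian union bound finishes the argument.

## IV. Denoising modulo samples via cumulative sums

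The denoiser of [1] does not improve its exponent under shaping of any order. Its weights satisfy the hypotheses below by [12, Proposition 1.12 and Lemma 1.3]. The proof is in Appendix C.

**Proposition 2.** *Let the noise have order $s\ge0$, and let $x\in[0,1]$ and $1/(2n)\le b\le1$. Let $W_i$ be deterministic real weights with $\sum_iW_i=1$, $|W_i|\le C_*/(nb)$, and $W_i=0$ for $|x_i-x|>b$. Then $\hat g=\frac1{2\pi}\arg\sum_iW_i\mathrm e(y_i)$ satisfies*
$$\sup_{f\in\mathcal H}\mathbb E\|\hat g-f(x)\|_{\mathbb T}^2\ge c\,n^{-2\beta/(2\beta+1)},$$
*where $c>0$ depends only on $C_*$, $\mathcal H$ and $S$.*

We therefore take cumulative sums before mapping to the circle. This uses the fact that integer linear operations commute with folding, which is exploited for finite differences in [4].

Fix $k\in\mathbb N_0$ such that $S/\vartheta^{2k}$ is integrable. We may then write $\eta=\nabla^k\xi$, where $\xi$ is stationary Gaussian with spectral density $S/\vartheta^{2k}$. Take a window of $m$ consecutive indices, relabel it as $[m]$, and put $Y=\nabla^{-k}y$ and $D=l+k$.

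The sequence $\nabla^{-k}\nabla^k\xi-\xi$ is a polynomial of degree less than $k$. Taylor's theorem therefore gives
$$Y_i\equiv P(i)+R_i+\xi_i,\qquad|R_i|\le Mm^k(m/n)^\beta.\tag{6}$$
Here $R$ is deterministic, $P\in\mathcal P_D$ may be random, and $\nabla^kP$ is the Taylor polynomial of $i\mapsto f(x_i)$ on the window.

We use two estimators of $P$.

*a) Polynomial phase fit.* This is the usual criterion for polynomial phase signals (see [13] for background):
$$\hat P\in\arg\max_{Q\in\mathcal P_D}\sum_{i\in[m]}\cos2\pi(Y_i-Q(i)).\tag{7}$$

*b) Block periodogram fit.* For half-integer orders, form $\lfloor m/L\rfloor$ consecutive blocks $I\subset[m]$ of length $L$, and take
$$\hat P\in\arg\max_{Q\in\mathcal P_D}\sum_I\Big|\sum_{i\in I}\mathrm e\big((\nabla^{-1}(Y-Q))_i\big)\Big|^2.\tag{8}$$

In both cases the denoised sample is $\hat g_i=\nabla^k\hat P(i)\bmod1$.

### A. Preliminaries

Modulo integer-valued polynomials, every $Q\in\mathcal P_D$ equals $\sum_{j\le D}\theta_j\binom ij$ with $\theta_j\in[0,1]$. So the maxima above exist. Rounding the $\theta_j$ to multiples of $m^{-D-4}$ changes $Q$ by $O(m^{-4})$ on $[m]$. We call the resulting set of $n^{O(1)}$ polynomials *the net*.

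Write $\|Q\|_m=\sup_{[0,m]}|Q|$. Equivalence of norms on $\mathcal P_D$ gives, for large $m$,
$$\sup_{[-m,2m]}|Q^{(j)}|\lesssim m^{-j}\|Q\|_m,\qquad\sum_{i\in[m]}Q(i)^2\gtrsim m\|Q\|_m^2.\tag{9}$$
Consequently, if $\hat P-P$ differs from an integer-valued polynomial by $\Delta\in\mathcal P_D$, then
$$\max_{i\in[m]}\|\hat g_i-f(x_i)\|_{\mathbb T}\lesssim m^{-k}\|\Delta\|_m+(m/n)^\beta.\tag{10}$$

The next lemma is of a standard type in equidistribution theory (compare [14]).

**Lemma 1.** *For each $D$ there are $c_D,C_D>0$ such that the following holds for $m\ge C_D$ and $0\le\epsilon\le c_D$. Suppose $Q\in\mathcal P_D$ satisfies $\|Q(i)\|_{\mathbb T}\le\epsilon$ for all but at most $c_Dm$ indices $i\in[m]$. Then $Q$ differs from an integer-valued polynomial by some $\Delta\in\mathcal P_D$ with $\|\Delta\|_m\le C_D\epsilon$.*

*Proof.* The case $D=0$ is clear. For $D\ge1$, write $Q(i)=\theta\binom iD+Q_1(i)$ with $Q_1\in\mathcal P_{D-1}$, and put $h_0=\lfloor m/(2D)\rfloor$.

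For $h_1,\dots,h_D\in[h_0]$, the mixed difference of $Q$ with these steps equals $\theta h_1\cdots h_D$. It is a signed sum of $2^D$ values of $Q$. If $c_D$ is small, some base point $i\le m/2$ makes all $2^D$ arguments non-exceptional. Hence $\|\theta h_1\cdots h_D\|_{\mathbb T}\le2^D\epsilon$.

If $\|hx\|_{\mathbb T}<1/4$ for all $h\in[h_0]$, then $\|h_0x\|_{\mathbb T}=h_0\|x\|_{\mathbb T}$. Using this once in each variable gives $\|\theta\|_{\mathbb T}\le2^D\epsilon h_0^{-D}$. So $\theta\binom iD$ is within $C\epsilon$ of an integer-valued polynomial on $[0,m]$. Apply the induction hypothesis to $Q_1$. ∎

We also use the Gaussian inequalities of Maurey and Pisier.

**Fact 1** ([15, Chapter 2]). *Let $\xi\sim\mathcal N(0,\Sigma)$, and let $F$ be a smooth real function with bounded gradient $v$. For $p\ge1$,*
$$\|F(\xi)-\mathbb EF(\xi)\|_{L^{2p}}\le C_p\|v(\xi)^\top\Sigma v(\xi)\|_{L^p}^{1/2}.$$
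*If $v^\top\Sigma v\le A^2$ everywhere, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|>x)\le2\exp(-cx^2/A^2)$ for an absolute $c>0$.*

### B. Analysis

**Lemma 2.** *Let $k-1/2<t\le k$, $S\lesssim\vartheta^{2t}$ and $m=m_n(t)$. For large $n$, with probability at least $1-n^{-2}$, estimator (7) satisfies $\max_{i\in[m]}\|\hat g_i-f(x_i)\|_{\mathbb T}\lesssim\psi_n(t)$.*

*Proof.* Put $\gamma=k-t\in[0,1/2)$ and $\epsilon=m^{\gamma-1/2}\sqrt{\log n}$. Then $\epsilon\to0$, and $|R_i|\lesssim\epsilon$ by (2).

The spectral density of $\xi$ is $O(|\omega|^{-2\gamma})$. Split the spectral integral at $|\omega|=1/m$ and use $|\mathcal Fb|^2\le m\|b\|_2^2$ on the inner part. This shows that the covariance matrix of $(\xi_i)_{i\in[m]}$ has norm $O(m^{2\gamma})$.

Let $\rho=\mathbb E\,\mathrm e(\xi_1)>0$ and $\zeta_i=\mathrm e(R_i+\xi_i)$. Fact 1 and a union bound over the net show that, with probability at least $1-n^{-2}$,
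$$\max_{j\le m}\sup_{Q\in\mathcal P_D}\Big|\sum_{i\le j}(\zeta_i-\rho)\mathrm e(Q(i))\Big|\lesssim m\epsilon.\tag{11}$$

Put $\Delta=\hat P-P$. The optimality of $\hat P$ and the inequality $1-\cos2\pi x\ge8\|x\|_{\mathbb T}^2$ give
$$8\rho\sum_i\|\Delta(i)\|_{\mathbb T}^2\le\operatorname{Re}\sum_i(\zeta_i-\rho)\big(\mathrm e(-\Delta(i))-1\big).\tag{12}$$
By (11), the right side is $O(m\epsilon)$. Markov's inequality and Lemma 1 allow us to subtract an integer-valued polynomial from $\Delta$ so that $\|\Delta\|_m=O(\sqrt\epsilon)$. This leaves (12) unchanged.

For large $n$ we now have $\|\Delta\|_m<1/2$, so by (9) the left side of (12) is at least $cm\|\Delta\|_m^2$. Summation by parts, (9), and (11) with $Q=0$ bound the right side by $Cm\epsilon\|\Delta\|_m$. Hence $\|\Delta\|_m\lesssim\epsilon$, and the claim follows from (10) and (2). ∎

The half-integer counterpart is proved in Appendix B.

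**Lemma 3.** *Let $S=\sigma^2\vartheta^{2k+1}$ with $\lambda:=4\pi\sigma^2\in[1,3/2)$, and put $H=1/(2\lambda-1)$. Fix $\varepsilon\in(0,1/2)$, and let $m=\lceil n^{\beta/(\beta+k+H)}\rceil$ and $L=\lfloor m^{H-\varepsilon}\rfloor$. For large $n$, with probability at least $1-n^{-2}$, estimator (8) satisfies*
$$\max_{i\in[m]}\|\hat g_i-f(x_i)\|_{\mathbb T}\lesssim n^\varepsilon\psi_n(k-\tfrac12+H).$$

## V. Error rate for recovering $f$

The last two stages follow [1], [2].

> **Algorithm 1: Recovery under shaped noise**
>
> 1. **Denoising.** Cover $[n]$ by at most $n$ windows of length $m$. Compute each $\hat g_i$ from one window containing $i$, using (7) or (8).
> 2. **Unwrapping.** Set $\tilde f_1=\hat g_1$. For $i\ge2$, let $\tilde f_i$ be a point of $\hat g_i+\mathbb Z$ nearest to $\tilde f_{i-1}$.
> 3. **Interpolation.** Obtain $\hat f(x)$ by Lagrange interpolation of the $\tilde f_i$ at the $l+1$ grid points nearest to $x$.

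Suppose that $\max_i\|\hat g_i-f(x_i)\|_{\mathbb T}\le r_n\to0$. The increments $f(x_i)-f(x_{i-1})$ tend to zero uniformly on $\mathcal H$. So for large $n$, induction on $i$ gives a single integer $q$ with $|\tilde f_i+q-f(x_i)|\le r_n$ for all $i$. The interpolation weights are bounded and reproduce $\mathcal P_l$, so
$$d(\hat f,f)\lesssim r_n+n^{-\beta}.\tag{13}$$
By (2), $n^{-\beta}\lesssim\psi_n(t)$ for every $t>-1/2$.

*Main results for recovering $f$.*

**Theorem 2.** *Let the noise have order $s>-1/2$ with $s\notin\mathbb Z+\frac12$, and let $k$ be the integer nearest to $s$. For all fixed $\sigma_\pm>0$, the minimax rate over $\mathcal H$ in model (1) is*
$$\psi_n(\min\{s,k\}).$$

*Proof.* Let $t=\min\{s,k\}$. Then $k-1/2<t\le k$ and $S\lesssim\vartheta^{2t}$. Lemma 2, a union bound over the windows, and (13) show that $\psi_n(t)$ is achievable. It is a lower rate by part 1 of Proposition 1 when $s\le k$, and by part 2 when $s>k$. ∎

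**Theorem 3.** *Let $S=\sigma^2\vartheta^{2k+1}$ with $k\in\mathbb N_0$.*

1. *For every $\sigma>0$, $\psi_n(k)$ is achievable and $\psi_n(k+\frac12)$ is a lower rate.*
2. *If $\sigma^2<3/(8\pi)$, then $n^\varepsilon\psi_n(k-\frac12+H)$ is achievable for every $\varepsilon>0$, where $H=1/\max\{1,8\pi\sigma^2-1\}$. In particular, folding does not change the exponent when $\sigma^2\le1/(4\pi)$.*
3. *If $\sigma\ge\sigma_0$, the minimax rate is $\psi_n(k)$.*

*Proof.* Parts 1 and 3 follow from Lemma 2 with $t=k$, from (13), and from Proposition 1. Part 2 follows from Lemma 3 and (13). When $\sigma^2<1/(4\pi)$, first add to the data, modulo 1, independent Gaussian noise with spectral density $(1/(4\pi)-\sigma^2)\vartheta^{2k+1}$. ∎

**Remark 2.** The bounds of Theorem 3 do not match for $1/(4\pi)<\sigma^2<\sigma_0^2$, and we leave the exponent there open. All rates concern $n\to\infty$ at a fixed noise level. Our constant $C(a,\sigma)$ is very large for small $\sigma$, so the loss caused by folding need not be visible at moderate sample sizes.

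## Appendix A. Proof of Theorem 1

### Construction of the clusters

For $Z\sim\mathcal N(0,1)$, let $q(\tau)>0$ be the minimum of the density of $\tau Z\bmod1$. The function $q$ is nondecreasing and tends to $1$. We can sample $\tau Z\bmod1$ by tossing a coin with success probability $q(\tau)$. On success we draw a uniform variable, and on failure we draw from a residual law.

Put $\epsilon=10^{-7}$, fix $\tau$ with $q(\tau)\ge1-\epsilon$, and let $\tau_0=\sigma/4$. Choose integers $1\le w\le L_0$ such that $L_0$ independent coins with success probability $q(\tau_0)$ contain a run of $w$ successes with probability at least $1-\epsilon$.

- If $a<1/2$, this is possible for every $w$. We fix $w$ after Lemma 5.
- If $a=1/2$, we require $\sigma_0\ge4\tau$ and take $w=L_0=1$.

Let $L_j=8^jL_0$. The *$j$-block* with index $t\in\mathbb Z$ is $\{tL_j,\dots,(t+1)L_j-1\}$.

We form disjoint finite *clusters* in $\mathbb Z$ in successive rounds. A site not yet in a cluster is *free*. Each round uses a family of *waves*, determined by the earlier coins. A wave is a finitely supported $\chi:\mathbb Z\to[0,1]$ that is constant on every existing cluster and equals $0$ or $1$ at every free site. Its *core* is the set of free sites where it equals $1$. The cores in one round will be disjoint.

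Each wave has an amplitude $\tau_\chi$ and a fresh coin with success probability $q(\tau_\chi)$. On success its core, if nonempty, becomes a cluster. The amplitude is $\tau_0$ in round P1 and $\tau$ afterwards.

*Round P1.* The waves are the indicators $\mathbf 1_{\{i\}}$, $i\in\mathbb Z$. A $0$-block $t$ is *open* if it contains a run of $w$ successful sites. In that case let $\mu_{0,t}$ be the uniform probability measure on its first such run. Throughout, $F_{j,t}$ denotes the distribution function of $\mu_{j,t}$.

*Round P2.* Whenever blocks $t$ and $t+1$ are open, use the wave $F_{0,t}-F_{0,t+1}$. Its core consists of the free sites between the two runs. A $0$-block $t$ is *good* if blocks $t-1,t,t+1$ are open and both waves involving $t$ succeed. At every level, a block that is not good is *bad*.

The following properties hold for $j=0$, and we maintain them at the start of each round $j$.

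- **(I1)** A good $j$-block contains no free site.
- **(I2)** A good $j$-block $t$ carries a probability measure $\mu_{j,t}$ such that $F_{j,t}$ is constant on every existing cluster.
- **(I3)** This measure gives mass at most $2^{-j}/w$ to any site, and at most $2^{i-j}$ to any $i$-block with $0\le i\le j$.

*Round $j$, for $j=0,1,\dots$* A bad $j$-block $t$ is a *leader* if all bad $j$-blocks with indices in $[t-4,t+4]$ are among $t,t+1,t+2$. For each leader use the wave
$$F_{j,t-1}-F_{j,t+3},$$
and say that it *covers* blocks $t,t+1,t+2$. By (I1) and (I2) this is a wave, and its core consists of the free sites in the covered blocks. Distinct leaders are at least five apart, so these waves have disjoint supports.

A $(j+1)$-block is *good* if each of its bad $j$-blocks is covered by a successful wave. No four consecutive $j$-blocks are all covered. So a good $(j+1)$-block contains at least two uncovered $j$-blocks, and they are good. Define its measure as the average of the measures of the first two.

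Properties (I1) and (I3) are immediate at level $j+1$. Each new cluster lies within three consecutive covered blocks, hence entirely on one side of any uncovered block. This gives (I2).

### Preliminary results

The first lemma is a standard multiscale estimate for sparse defects.

**Lemma 4.** *The probability $p_j$ that a given $j$-block is bad is at most $8^{-3j}$.*

*Proof.* Attach independent coins in advance to all sites for round P1, to all $0$-blocks for round P2, and to all $j$-blocks for round $j$. Each wave uses the coin with its index $i$ or $t$.

We claim that the status of a $j$-block depends only on earlier coins attached within it and its two neighbors. This is true for $j=0$. The status of a $(j+1)$-block depends on the statuses and round-$j$ coins of $j$-blocks at most six away from it. By induction it depends on coins at most seven $j$-blocks away, which proves the claim. Thus two $j$-blocks at distance at least three have independent statuses.

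Suppose a bad $j$-block $u$ is uncovered. Then $[u-6,u+6]$ contains two bad indices at distance at least three. Otherwise the smallest bad index in this interval would be a leader covering $u$. This event has probability at most $\binom{13}{2}p_j^2$.

The probability that $u$ is covered by a failed wave is at most $3\epsilon p_j$. Hence
$$p_{j+1}\le8(3\epsilon p_j+78p_j^2),\qquad p_0\le5\epsilon.$$
By induction, $p_{j+1}\le3144\,\epsilon p_j\le8^{-3}p_j$. ∎

Let $\Sigma$ be the covariance matrix of $(\xi_i)_{i\in[N]}$. The next lemma shows that the noise has enough variance to supply all the waves at once.

**Lemma 5.** *For every outcome of the coins and every $b\in\mathbb R^N$,*
$$\sum_\chi\langle b,\nabla\chi\rangle^2\le C_a\sigma^{-2}w^{2a-1}\,b^\top\Sigma b,$$
*where the sum runs over all waves after round P1. The constant $C_a$ depends only on $a$.*

*Proof.* It suffices to prove, for every finite sum $u=\sum c_\chi\chi$, that
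$$\int\vartheta^{2-2a}|\mathcal Fu|^2\le C_aw^{2a-1}\sum c_\chi^2.\tag{14}$$
Indeed, we can then apply (4) to $\xi$ with $g=\nabla u$ and $c_\chi=\langle b,\nabla\chi\rangle$, and exhaust the waves by finite families.

Assign level $j$ to the waves of round $j$, and level $0$ also to those of round P2. Let $j(h)$ be the least $j\ge0$ with $L_j\ge h$. We claim that a wave of level $j$ satisfies
$$\|\delta_h\chi\|_2^2\le Ch\min\{1,h/w\}\,2^{-|j-j(h)|}\tag{15}$$
with an absolute constant $C$.

A wave is a difference of two distribution functions $F$. For each of them, $\|\delta_hF\|_1=h$, and $\|\delta_hF\|_\infty$ is the largest mass of $h$ consecutive sites. There are three cases.

- If $h\le w$, then $j(h)=0$, and this mass is at most $2^{-j}h/w$ by (I3).
- If $h>w$ and $j\ge j(h)$, the sites meet at most two $j(h)$-blocks, so their mass is at most $2\cdot2^{j(h)-j}$.
- If $j<j(h)$, then $h>w$. The wave is supported in five $j$-blocks, so $\|\delta_h\chi\|_2^2\le20L_j\le160\cdot8^{j-j(h)}h$.

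This proves (15).

At a given level, every site belongs to at most six of the supports of the functions $\delta_h\chi$. Let $\gamma_j^2$ be the sum of the $c_\chi^2$ at level $j$. The triangle inequality over levels, followed by Cauchy–Schwarz, gives
$$\|\delta_hu\|_2^2\le Ch\min\{1,h/w\}\sum_j\gamma_j^2\,2^{-|j-j(h)|/2}.$$
By (5), it remains to bound
$$\sup_j\sum_{h\ge1}h^{2a-2}\min\{1,h/w\}\,2^{-|j-j(h)|/2}.$$

If $a<1/2$, drop the last factor. The sum is then at most $\big(\frac1{2a}+\frac1{1-2a}\big)w^{2a-1}$, whatever the value of $L_0$. If $a=1/2$, then $w=L_0=1$ and $\sum_{h:\,j(h)=i}h^{-1}\le3$ for every $i$, so the sum is bounded by an absolute constant. This proves (14). ∎

We now arrange that $\tau^2C_a\sigma^{-2}w^{2a-1}\le1/2$. For $a<1/2$, choose $w$ large and then choose $L_0$. For $a=1/2$, enlarge $\sigma_0$.

From here on, all gradients are restricted to $[N]$. Let $W$ be an i.i.d. standard Gaussian sequence, and let $\Sigma_0$ be the covariance of $\tau_0\nabla W$. Since $\tau_0^2\vartheta^2\le\frac14\sigma^2\vartheta^{2a}$, we have $\Sigma_0\preceq\Sigma/4$. The waves of round P1 contribute a second copy of $\Sigma_0$. Therefore, for every outcome of the coins,
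$$\Sigma_0+\sum_{\text{all waves}}\tau_\chi^2(\nabla\chi)(\nabla\chi)^\top\preceq\Sigma.\tag{16}$$

### Main part of the proof

We claim that, in law and modulo 1,
$$\xi\equiv\nabla\Big(\tau_0W+\sum_{\text{clusters }A}U_A\mathbf 1_A\Big)+B+X.\tag{17}$$
Given the coins, the objects $W$, $(U_A)$, $B$ and $X$ are independent. The sequence $W$ is i.i.d. standard Gaussian, the $U_A$ are i.i.d. uniform on $[0,1)$, and $B$ is some random vector. The vector $X$ is centered Gaussian with covariance
$$\Sigma-\Sigma_0-\sum_{\text{waves used}}\tau_\chi^2(\nabla\chi)(\nabla\chi)^\top .$$

Before round P1, this holds with no clusters and $B=0$. Suppose it holds before some round, and condition on the earlier coins. They determine the waves of this round, of which finitely many meet $V=\{0,\dots,N\}$. By (16), we can split
$$X=X'+\sum_\chi\tau_\chi Z_\chi\nabla\chi,$$
where the $Z_\chi$ are i.i.d. standard Gaussian and $X'$ is an independent Gaussian vector.

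Each wave is the indicator of its core plus a linear combination of indicators of existing clusters. Absorb the second part into the $U_A$. Modulo 1, the new $U_A$ are again i.i.d. uniform and independent of all other variables, including the $Z_\chi$. Only their values modulo 1 matter, because $\nabla\mathbf 1_A$ is an integer vector.

What remains of each wave is $\tau_\chi Z_\chi\nabla\mathbf 1_{\mathrm{core}}$, which modulo 1 depends only on $\tau_\chi Z_\chi\bmod1$. Sample this variable with the coin of the wave. On success it is the uniform variable of the new cluster. On failure, add the term to $B$. This proves (17) after the round.

By Lemma 4 and the Borel–Cantelli lemma, almost surely only finitely many waves meet $V$, and every site of $V$ eventually belongs to a cluster. So the construction stabilizes on $V$, and (17) holds for the final partition.

Write $g=\nabla\phi$ with $\phi:V\to\mathbb R$. Let $\bar\phi_i$ be the value of $\phi$ at the smallest site of $V$ in the cluster of $i$. Since $\bar\phi$ is constant on clusters, it can be absorbed into the $U_A$. Hence, in law,
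$$g+\xi\equiv\nabla\Big(\phi-\bar\phi+\tau_0W+\sum_AU_A\mathbf 1_A\Big)+B+X.$$
Reveal the coins, the $U_A$, $B$ and $X$. Data processing and the formula for a Gaussian shift give
$$\mathrm{KL}(P_g\|P_0)\le\frac{\mathbb E\|\phi-\bar\phi\|_2^2}{2\tau_0^2}.$$

Clusters from rounds P1 and P2 have diameter less than $3L_0$. By (I1), site $i$ joins a cluster in round $j$ with probability at most $p_j$. Such a cluster has diameter less than $3L_j$, and then, with $g$ extended by zero,
$$(\phi_i-\bar\phi_i)^2\le3L_j\sum_{i-3L_j<t\le i}g_t^2.$$
Summing over sites and rounds gives
$$\mathbb E\|\phi-\bar\phi\|_2^2\le9\Big(L_0^2+\sum_{j\ge0}p_jL_j^2\Big)\|g\|_2^2\le20L_0^2\|g\|_2^2.$$
Since $L_0$ and $\tau_0$ depend only on $a$ and $\sigma$, the theorem follows. ∎

## Appendix B. Proof of Lemma 3

Here $\xi$ has spectral density $\sigma^2\vartheta$, and (6) gives $|R_i|\lesssim m^{-H}$. Put $X=\nabla^{-1}\xi$ and $\langle u\rangle=1+|u|$. The identity $\sin^2(ux)/\sin x=\sum_{j=1}^u\sin((2j-1)x)$ gives
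$$\operatorname{Var}(X_{i+u}-X_i)=\frac{4\sigma^2}\pi\sum_{j=1}^u\frac1{2j-1}=\frac{2\sigma^2}\pi\log\langle u\rangle+O(1).$$
Therefore $\rho_u:=\mathbb E\,\mathrm e(X_{i+u}-X_i)\asymp\langle u\rangle^{-\lambda}$.

For a deterministic $\Delta\in\mathcal P_D$ and an interval $J\subset[m]$, define
$$\Theta=\nabla^{-1}(\Delta+R),\qquad Z_J=\sum_{i\in J}\mathrm e(\Theta_i+X_i),\qquad T_\Delta=\sum_I|Z_I|^2 .$$
The objective in (8) equals $T_{P-Q}$.

*Bounding the moments of $Z_J$.* We use the charge matching argument familiar from imaginary multiplicative chaos [16]. For signs $q_r$ with sum zero,
$$\operatorname{Var}\sum_rq_rX_{i_r}=-\sum_{r<r'}q_rq_{r'}\operatorname{Var}(X_{i_r}-X_{i_{r'}}).$$
Hence, for any indices $i_1,\dots,i_p,j_1,\dots,j_p$,
$$0<\mathbb E\,\mathrm e\Big(\sum_r(X_{i_r}-X_{j_r})\Big)\le C_p\left(\frac{\prod_{r<r'}\langle i_r-i_{r'}\rangle\langle j_r-j_{r'}\rangle}{\prod_{r,r'}\langle i_r-j_{r'}\rangle}\right)^{\lambda}.$$

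Relabel so that $(i_1,j_1)$ is a closest pair of opposite signs. Then $\langle i_1-i_r\rangle\le2\langle i_r-j_1\rangle$ and $\langle j_1-j_r\rangle\le2\langle i_1-j_r\rangle$. So the factors involving this pair contribute at most $4^{p-1}/\langle i_1-j_1\rangle$ to the ratio. Remove the pair and repeat.

Since $\lambda\ge1$, the expectation is at most $C_p\sum_\varpi\prod_r\langle i_r-j_{\varpi(r)}\rangle^{-1}$, where $\varpi$ runs over permutations. Summing over indices in $J$ gives
$$\mathbb E|Z_J|^{2p}\le C_p(|J|\log m)^p,\qquad p\in\mathbb N.\tag{18}$$

*Bounding the fluctuations of $T_\Delta$.* For an interval $J$ inside a block $I$,
$$\sum_{i\in J}\frac{\partial T_\Delta}{\partial X_i}=-4\pi\operatorname{Im}(\overline{Z_I}Z_J),$$
which vanishes when $J=I$. Let $v$ be the gradient of $T_\Delta$ with respect to $\xi$, extended by zero outside $[m]$. Then $v_t=\sum_{i\ge t}\partial T_\Delta/\partial X_i$ for all $t\in\mathbb Z$.

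So $v_t-v_{t+h}$ is a sum of at most two terms of the displayed form, each with $|J|\le\min\{h,L\}$. It vanishes for all but $2m$ values of $t$. Let $\Sigma$ be the covariance of $(\xi_i)_{i\in[m]}$. By (5) with $a=1/2$, Cauchy–Schwarz and (18),
$$\|v^\top\Sigma v\|_{L^p}\le C_p\sum_{h\ge1}h^{-2}\,mL\min\{h,L\}\log^2m\le C_p\,mL\log^3m .$$

Apply Fact 1 with a large fixed $p$, then Markov's inequality and a union bound over the net. With probability at least $1-n^{-2}$,
$$\sup_{\Delta\in\mathcal P_D}|T_\Delta-\mathbb ET_\Delta|\le m^{\varepsilon/4}\sqrt{mL}=o(mL^{1-\lambda}).\tag{19}$$
The last step uses $L^{2\lambda-1}\le m^{1-\varepsilon}$.

*Locating the maximizer.* We have $\mathbb ET_\Delta=\sum_I\sum_{i,j\in I}\rho_{i-j}-\Phi(\Delta)$, where
$$\Phi(\Delta)=\sum_I\sum_{i,j\in I}\rho_{i-j}\big(1-\cos2\pi(\Theta_i-\Theta_j)\big).$$
At $\Delta=0$,
$$\Phi(0)\lesssim m^{1-2H}\sum_{u\le L}u^{2-\lambda}=o(mL^{1-\lambda}).$$
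On the event (19), the polynomial $\hat\Delta=P-\hat P$ therefore satisfies $\Phi(\hat\Delta)=o(mL^{1-\lambda})$.

Within a block, $\rho_{i-j}\gtrsim L^{-\lambda}$, and $R$ contributes $O(Lm^{-H})=o(1)$ to $\Theta_i-\Theta_j$. Put $\Gamma=\nabla^{-1}\hat\Delta\in\mathcal P_{D+1}$. It follows that the average of $\|\Gamma(i)-\Gamma(j)\|_{\mathbb T}^2$ over all blocks $I$ and all $i,j\in I$ is $o(1)$.

By Markov's inequality, all but a fraction $o(1)$ of the blocks contain an index $j$ such that Lemma 1 applies to $\Gamma-\Gamma(j)$ on that block, with tolerance $c_{D+1}$. On these blocks, (9) gives
$$\|\hat\Delta(i)\|_{\mathbb T}=\|\nabla\Gamma(i)\|_{\mathbb T}\lesssim1/L.$$
This covers all but $o(m)$ indices of the window.

A second application of Lemma 1, now on $[m]$, shows that $\hat\Delta$ is within $O(1/L)$ of an integer-valued polynomial. By (10), the denoising error is $O(m^{-k-H+\varepsilon})$, which is $O(n^\varepsilon\psi_n(k-\frac12+H))$. ∎

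## Appendix C. Proof of Proposition 2

At most $4nb$ weights are nonzero. Hence $\sum|W_i|\le4C_*$ and $\sum W_i^2\ge1/(4nb)$. The variable $\Xi=\sum_iW_i\sin2\pi(y_i-f(x))$ satisfies
$$|\Xi|\le8\pi C_*\|\hat g-f(x)\|_{\mathbb T},$$
so it suffices to bound $\mathbb E\Xi^2$ from below. Let $\rho=\mathbb E\,\mathrm e(\eta_1)>0$, and let $\Sigma$ be the covariance matrix of $\eta$.

*Variance.* For $f=0$,
$$\mathbb E\Xi^2=\rho^2\sum_{i,j}W_iW_j\sinh(4\pi^2\Sigma_{ij}).$$
Expand the hyperbolic sine. Every entrywise power of $\Sigma$ is positive semidefinite. The third power has spectral density proportional to the periodic convolution $S*S*S$, which is continuous and strictly positive. Thus $\mathbb E\Xi^2\gtrsim\sum W_i^2\gtrsim1/(nb)$.

*Bias.* Let $\theta=1/(12C_*)$. If $\theta nb<1$, the variance bound already proves the claim. Otherwise choose a bump $f\in\mathcal H$ supported within distance $\theta b$ of $x$, with $0\le f\le f(x)=c\,b^\beta\le1/4$. The absolute weights on its support sum to at most $3\theta C_*=1/4$. Therefore
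$$|\mathbb E\Xi|=\rho\Big|\sum_iW_i\sin2\pi(f(x)-f(x_i))\Big|\ge\tfrac34\rho\sin2\pi f(x)\gtrsim b^\beta .$$

Finally, $\max\{(nb)^{-1},b^{2\beta}\}\ge n^{-2\beta/(2\beta+1)}$. ∎
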